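# Sign Scrambling Makes the Mean-Square Small-Gain Condition Exact for Arbitrary Strictly Causal Uncertainties of Bounded Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies mean-square stabilization of a linear time-invariant (LTI) plant over parallel links whose uncertainty is known only through its energy gain. The uncertainty may be nonlinear and arbitrarily correlated, in time and across links. The two ends of each link multiply the signal by a shared random sign. For strictly causal uncertainties, which cannot react to the current sign, we prove that the mean-square small-gain condition is necessary and sufficient for robust stability. For the same class, and for every stabilizable and detectable plant, a nonlinear, time-varying or randomized controller stabilizes the scrambled loop uniformly over the class only if an LTI controller does. Under state feedback we also allow direct feedthrough and arbitrary encoders and decoders. We obtain the exact limit for single-input plants and the least total capacity for multi-input plants. For a single input and Mahler measure $M>1$, scrambling raises the tolerable gain of a strictly causal uncertainty from $1/M$ to the optimal value $1/\sqrt{M^2-1}$.

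## I. Introduction

An unreliable link in a feedback loop is usually treated in one of two ways. If only the gain of its uncertainty is known, robust stability is governed by a scaled $\mathcal H_\infty$ norm [2]. If the uncertainty is white multiplicative noise, mean-square stability is governed by the spectral radius of a matrix of squared $\mathcal H_2$ norms [3], [4]. This mean-square small-gain condition can be far less demanding, and it has led to exact stabilizability limits for fading channels [5], [6]. Its weakness is that it rests on independence.

Correlation across channels was admitted in [7]. Li, Lu and Su [1] admitted memory, and expressed the stabilizability limit through the unstable poles, the nonminimum-phase zeros, the input delays and a coefficient of frequency variation. In their model the responses to different input samples are still independent, and the limit is established among LTI controllers. Jump system theory [8] handles Markov dependence, but it needs the transition law and exponentially many modes in the number of links. In [9], fictitious multiplicative noise gives sufficient conditions for robustness to fixed perturbations.

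Two questions remain. Is there a mean-square small-gain theorem when nothing is known about the correlation? Does the resulting limit bind every controller? For strictly causal uncertainties we answer both affirmatively, by letting the transmitter and the receiver supply the independence.

The device is the random sign of spread-spectrum communication [10]. Randomized coding against jammers with a fixed power budget is classical [11]–[13], and so is stabilization over a Gaussian channel with fixed noise power [14]. Here the message depends on the past actions of the uncertainty, and the loop itself generates the budget of each link. Optimality of LTI controllers is known for the unstructured $\mathcal H_\infty$ problem [15]. With several links the LTI problem is nonconvex, and we deal with this by Blackwell's approachability strategy [16].

The contributions are as follows.

1) For strictly causal uncertainties of given gain, the scrambled loop is robustly mean-square stable if and only if the mean-square small-gain condition holds (Theorem 1).
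2) For this class and every stabilizable and detectable plant, the LTI limit of [1] is the exact limit for uniform stabilization by all causal controllers acting through the scrambled links (Theorem 2).
3) Under state feedback, with feedthrough allowed, an explicit link capacity bounds all encoders and decoders. Scrambling attains the bound for one input, and for several inputs when capacity can be allocated among the links (Theorem 3).

Section II describes the model. Section III gives the stability and stabilizability criteria, Section IV gives examples, and Section V concludes.

We write $|\cdot|$ for the Euclidean norm, $\rho$ for the spectral radius, $\mathbf 1$ for the all-ones vector, and $\|G\|_2$ for the $\mathcal H_2$ norm of a transfer function. For a random signal, $\|x\|_n^2=\sum_{0\le k<n}\mathbf E|x(k)|^2$. The Mahler measure of a matrix is $M(A)=\prod_j\max\{1,|\lambda_j(A)|\}$. Vector inequalities are componentwise.

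## II. System Modeling and Problem Formulation

The controller output $u(k)\in\mathbb R^m$ is sent over $m$ parallel links. They accept $q(k)$ and deliver

$$r(k)=q(k)+g(k)+\nu(k).\tag{1}$$

Here $\nu$ is link noise, and $g$ is the output of an uncertainty driven by $q$, such as echoes or distortion. The two ends share a key $s(k)\in\{-1,1\}^m$. With $S(k)=\operatorname{diag}s(k)$, the transmitter and the receiver form

$$q=Su,\qquad Sr=u+d,\qquad\text{where } d=S(g+\nu).\tag{2}$$

The plant is

$$x(k+1)=Ax(k)+Bu(k)+B_dd(k)+v(k),\qquad y(k)=Cx(k)+w(k),\tag{3}$$

with $(A,B)$ stabilizable and $(C,A)$ detectable. If the receiver drives the plant directly, then $B_d=B$. A general $B_d$ allows known filters and known parallel paths outside the scramblers.

**Assumption 1.** There is a filtration $\{\mathcal F_k\}$ such that $s(k)$ is uniformly distributed, independent of $\mathcal F_k$, and $\mathcal F_{k+1}$-measurable. The exogenous input $\omega(k)=(\nu(k),v(k),w(k))$ is square integrable and $\mathcal F_k$-measurable.

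**Assumption 2.** For given gains $\delta_i>0$ and feedthrough bounds $a_i\in[0,\infty]$,

1) $g_i(k)=f_{i,k}(q_i(k))$, where $f_{i,k}$ is an $\mathcal F_k$-measurable random function with Lipschitz constant at most $a_i$;
2) almost surely, for all $n$ and $i$,

$$\sum_{k<n}g_i(k)^2\le\delta_i^2\sum_{k<n}q_i(k)^2.\tag{4}$$

The uncertainty is *strictly causal* if every $a_i=0$, that is, if $g(k)$ is $\mathcal F_k$-measurable.

**Remark 1.** No linearity, stationarity or zero mean is assumed. The uncertainty may depend on the plant state, on earlier keys, and on the past traffic of all links. Strict causality does require the instantaneous gain of each link to be known. In particular, it excludes correlated packet dropouts.

**Lemma 1.** Let $e(k)\in\mathbb R^m$ be square integrable and $\mathcal F_k$-measurable. Then the variables $s_i(k)e_i(k)$ are pairwise orthogonal, also conditionally on $\mathcal F_0$. Hence, for a strictly proper LTI system $G$ with impulse response $G_{ij}(l)$,

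$$\|(GSe)_i\|_n^2=\sum_j\sum_{l\ge1}G_{ij}(l)^2\,\|e_j\|_{n-l}^2.\tag{5}$$

*Proof:* For $l<k$, condition on $\mathcal F_k$ and use $\mathbf E\{s_i(k)\mid\mathcal F_k\}=0$. For equal times and $i\ne j$, use $\mathbf E\{s_i(k)s_j(k)\mid\mathcal F_k\}=0$. ∎

Let $\mathcal K$ be the set of proper finite-dimensional LTI controllers that internally stabilize $(A,B,C)$. We also consider two larger classes of designs.

- A *causal controller* computes $u(k)$ as a measurable function of $y(0),\dots,y(k)$, of $s(0),\dots,s(k)$, and of an $\mathcal F_0$-measurable random seed. It acts through (2).
- A *transceiver* replaces (2) altogether, and its keys may have any distribution. Its encoder computes $q(k)$ from the measurements and keys up to time $k$ and from $r(0),\dots,r(k-1)$. Its decoder computes $u_d(k)$ from the received signals and keys up to time $k$. The plant is then $x(k+1)=Ax(k)+Bu_d(k)+v(k)$.

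**Definition 1.** A design makes the loop *robustly mean-square stable* if there is one constant $c$ such that, from zero initial state,

$$\|x\|_n^2+\|q\|_n^2\le c\,\big(n+\|\omega\|_n^2\big)\tag{6}$$

for all $n$ and all uncertainties and inputs satisfying Assumptions 1 and 2.

Thus inputs of bounded average power must give signals of bounded average power, uniformly over the uncertainties. The term $n$ leaves room for controllers that dither or probe.

## III. Mean-Square Stability and Stabilizability

For $K\in\mathcal K$, let $G_K$ be the closed-loop transfer matrix from $d$ to $u$. It is stable and strictly proper. Put

$$\widehat G_K=\big[\|(G_K)_{ij}\|_2^2\big],\qquad D=\operatorname{diag}\{\delta_1^2,\dots,\delta_m^2\}.$$

Suppose that (3) realizes $y=P(Hu+\Phi d)$, with $H$ and $\Phi$ as in [1], and that $D=I$. Then $\widehat G_K$ is the matrix $\widehat{TW}$ of [1, Theorem 1], where $W=H^{-1}\Phi$ is the coefficient of frequency variation.

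### A. Mean-square stability

**Theorem 1.** Let $K\in\mathcal K$ and let the uncertainties be strictly causal. The scrambled loop is robustly mean-square stable if and only if

$$\rho(D\widehat G_K)<1.\tag{7}$$

In that case (6) holds without the term $n$.

*Proof:* See Appendix A. ∎

The condition is also exact for individual linear stochastic systems, whatever their correlation.

**Corollary 1.** Let $K\in\mathcal K$ and $\bar\chi<\infty$. In place of Assumption 2, let

$$g_i(k)=\sum_{l=k-\bar\chi}^{k-1}h_i(k,l)\,q_i(l),\qquad \sum_{k=l+1}^{l+\bar\chi}h_i(k,l)^2=\delta_i^2\ \text{ a.s. for all } l,\tag{8}$$

where the coefficients are $\mathcal F_0$-measurable and have any joint distribution. Then (6) holds for this uncertainty, with some $c$ and for all inputs, if and only if (7) holds.

An example is an echo of amplitude $\delta_i$ whose delay is an arbitrary process in $\{1,\dots,\bar\chi\}$, independent of the keys. Its $\ell_2$ gain can reach $\delta_i\sqrt{\bar\chi}$, yet neither $\bar\chi$ nor the law of the delays enters (7).

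For LTI uncertainties the key can be fixed and public. Call a key sequence *normal* if, for every $N$, all words of length $N$ have the same limiting frequency among its consecutive blocks of length $N$.

**Corollary 2.** Fix a normal key sequence and a controller $K\in\mathcal K$ satisfying (7). Let $g_i=\Delta_iq_i$, where the $\Delta_i$ are any stable, strictly proper, finite-dimensional LTI systems with $\|\Delta_i\|_2\le\delta_i$. Then every free response of the loop decays exponentially, with constants that may depend on the $\Delta_i$.

Both corollaries are proved in Appendix A.

**Remark 2.** The column sums of $\widehat G$ are at most $\|G\|_\infty^2$. Applied after diagonal scaling, this shows that (7) is never more demanding than the scaled $\mathcal H_\infty$ condition. Corollary 2 has no unscrambled analogue. For one link with $G_K\neq0$, a sharp resonance of arbitrarily small $\mathcal H_2$ norm destabilizes the LTI loop.

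### B. Mean-square stabilizability

Both converse results use Gaussian noise to force the loop to transmit energy. Gaussian noise does not satisfy (4), so it must be paid for by that energy, on each link and along each sample path. Lemma 2 shows that it suffices to do this for one weighted sum of the links at a time.

Fix numbers $0\le b_i\le a_i$ with $b_i<\delta_i$, and put $\kappa_i=\delta_i^2-b_i^2$. For a probability vector $\sigma$ and $\varepsilon>0$, define the *test loop* as follows.

- The sum $g_i+\nu_i$ is replaced by $-b_iq_i+\xi_i$.
- The signals $\xi,v,w$ are independent Gaussian white noises with covariances $\operatorname{diag}\sigma$, $\varepsilon I$ and $\varepsilon I$.
- The keys, the seed and the initial state are fixed at arbitrary values.

For a weight vector $\gamma$ and $L>0$, let $\mathcal B_N$ be the event

$$\sum_{k<N}\big(|x(k)|^2+|q(k)|^2\big)\le LN,\qquad \sum_{k<N}\sum_i\gamma_i\kappa_iq_i(k)^2\le N(\gamma^T\sigma-\varepsilon).\tag{9}$$

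**Lemma 2.** Consider either the class of causal controllers or the class of transceivers. Suppose that every positive probability vector $\gamma$ has a probability vector $\sigma=\sigma(\gamma)$ with the following property. For all $\varepsilon,L>0$, the test loop satisfies $\Pr\mathcal B_N\to0$ as $N\to\infty$, uniformly over the fixed values and the designs in the class. Then no design in the class makes the loop robustly mean-square stable.

*Proof:* See Appendix B. ∎

We also use an elementary estimate. Let $\zeta(k)$ be centered, with uniformly bounded covariance, and independent of $\mu(0),\dots,\mu(k),\zeta(0),\dots,\zeta(k-1)$. Then, uniformly in $\mu$,

$$\Pr\Big\{\sum_{k<N}|\mu(k)|^2\le LN,\ \ \max_{t\le N}\Big|\sum_{k<t}\mu(k)^T\zeta(k)\Big|>N^{3/4}\Big\}=O(N^{-1/2}).\tag{10}$$

To see this, stop the martingale before $\sum|\mu(k)|^2$ exceeds $LN$ and apply Doob's inequality.

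#### 1) Arbitrary plants and controllers

Define

$$\rho_{\min}=\inf_{K\in\mathcal K}\rho(D\widehat G_K).$$

**Theorem 2.** Let the plant (3) be stabilizable and detectable, and let the uncertainties be strictly causal. The following are equivalent.

1) Some causal controller makes the scrambled loop robustly mean-square stable.
2) Some $K\in\mathcal K$ does so.
3) $\rho_{\min}<1$.

*Proof:* Theorem 1 shows that 3) implies 2), and 2) plainly implies 1). Suppose that $\rho_{\min}\ge1$. We verify the hypothesis of Lemma 2 with $b_i=0$.

*Choice of $\sigma$.* Fix $\gamma>0$. By the Youla parameterization [17], the matrices $G_K$ form an affine set. Therefore

$$\big\{(D\widehat G_K)^T\gamma-\gamma:\ K\in\mathcal K\big\}+\mathbb R_+^m$$

is convex. It does not meet the open negative orthant, because $(D\widehat G_K)^T\gamma<\gamma$ implies (7). A separating hyperplane gives a probability vector $\sigma$ such that

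$$\gamma^TD\widehat G_K\,\sigma\ge\gamma^T\sigma\qquad\text{for all }K\in\mathcal K.\tag{11}$$

*Filtering.* In the test loop, $d=S\xi$ is Gaussian white noise with covariance $\operatorname{diag}\sigma$. Let $\hat x(k)$ be the Kalman estimate from $y(0),\dots,y(k)$, started at the true initial state. Then

$$\hat x(k+1)=\mu(k)+\zeta(k),\qquad \mu(k)=A\hat x(k)+Bu(k).$$

The errors $x-\hat x$ and the corrections $\zeta$ depend neither on the controller nor on the initial state. The $\zeta(k)$ are independent centered Gaussian vectors, and $\zeta(k)$ is independent of $y(0),\dots,y(k)$. The noise covariances are positive definite and $(C,A)$ is detectable. Hence the error covariances are bounded, and the covariance of $\zeta(k)$ tends to its value $Z$ for the stabilizing steady-state filter [18].

*Completion of squares.* Put $\Gamma=\operatorname{diag}\{\gamma_i\delta_i^2\}$. For $\eta>0$, let $X$ be the stabilizing solution of the control Riccati equation with weights $\eta I$ and $\Gamma$. The steady-state linear quadratic Gaussian controller belongs to $\mathcal K$. Under it, the stationary mean of $u^T\Gamma u+\eta|\hat x|^2$ is $\operatorname{tr}XZ$. The noise $d$ alone contributes the left side of (11) to the mean of $u^T\Gamma u$, so

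$$\operatorname{tr}XZ\ge\gamma^T\sigma.$$

For any controller, the Riccati equation gives $u^T\Gamma u+\eta|\hat x|^2\ge\hat x^TX\hat x-\mu^TX\mu$ at each time. Summation yields

$$\sum_{k<t}u^T\Gamma u\ \ge\ \sum_{k<t}\zeta^TX\zeta+2\sum_{k<t}\mu^TX\zeta-\eta\sum_{k<t}|\hat x|^2-\hat x(t)^TX\hat x(t).\tag{12}$$

*Probability of $\mathcal B_N$.* Fix $p>0$ and apply Markov's inequality to $\sum_{k<N}|x-\hat x|^2$. This gives a constant $L'$, independent of $N$, $\eta$ and the controller, such that

$$\sum_{k<N}\big(|\hat x|^2+|\mu|^2\big)\le L'N$$

on $\mathcal B_N$, outside an event of probability at most $p$. When this bound holds, some $t\in[N-\sqrt N,N)$ has $|\hat x(t)|^2=O(\sqrt N)$.

Take $\eta=\varepsilon/(2L')$ and use this $t$ in (12). By the law of large numbers, the first sum on the right is at least $N\gamma^T\sigma-o(N)$, with probability tending to one. The second is controlled by (10). Thus, on $\mathcal B_N$ and outside an event of probability $p+o(1)$,

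$$\sum_{k<N}u^T\Gamma u\ge N(\gamma^T\sigma-\varepsilon/2)-o(N).$$

Since $q_i^2=u_i^2$, this contradicts (9) for large $N$. So $\Pr\mathcal B_N\le p+o(1)$ uniformly, and $p$ is arbitrary. Lemma 2 shows that 1) fails. ∎

**Remark 3.** In the setting described at the start of this section, $\rho_{\min}$ is the quantity evaluated in [1, Theorems 2 and 3] for plants with input delays or input-decoupled zeros. Theorem 2 shows that, for the present uncertainty class and receiver, no adaptation or nonlinearity reduces those penalties. The equivalence itself needs no assumption on the zeros or their directions.

#### 2) Arbitrary transceivers and direct feedthrough

Now let $C=I$ and $B_d=B$, and let the $a_i$ be arbitrary. Define the *capacity* of a link by

$$\mathfrak C(a,\delta)=\inf_{0\le b\le a,\ b<\delta}\ \frac12\log\Big(1+\frac{(1-b)^2}{\delta^2-b^2}\Big).\tag{13}$$

The derivative of the fraction has the sign of $(1-b)(b-\delta^2)$. So the infimum is attained at $b=\min\{a,\delta^2\}$ if this number is less than one, and it is zero otherwise. In particular,

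$$\mathfrak C(0,\delta)=\tfrac12\log(1+\delta^{-2}),\qquad \mathfrak C(\infty,\delta)=\max\{0,\log\delta^{-1}\}.$$

These are the mean-square capacity of [5] and the worst-case capacity of [19].

Put $(A,B)$ in Wonham form, as in [19]. Then $A$ is block upper triangular, with diagonal blocks $A_1,\dots,A_m$, possibly empty, followed by a stable uncontrollable block. Column $i$ of $B$ vanishes below block $i$, and its $i$th block forms a controllable pair with $A_i$.

**Theorem 3.** Let $C=I$, $B_d=B$ and $M(A)>1$.

1) If some transceiver makes the loop robustly mean-square stable, then $\sum_i\mathfrak C(a_i,\delta_i)>\log M(A)$.
2) If $\mathfrak C(a_i,\delta_i)>\log M(A_i)$ for every $i$, then a static gain with sign scrambling makes the loop robustly mean-square stable.

Hence the infimum of the total capacity that permits stabilization is $\log M(A)$. For $m=1$, stabilization is possible if and only if

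$$\delta^2<b^2+\frac{(1-b)^2}{M(A)^2-1},\qquad b=\min\{a,M(A)^{-2}\}.\tag{14}$$

*Proof of 1):* Write $\mathfrak C_i=\mathfrak C(a_i,\delta_i)$ and suppose that $\sum_i\mathfrak C_i\le\log M(A)$. A link with $\min\{a_i,\delta_i^2\}\ge1$ is silenced by $g_i=-q_i$, $\nu_i=0$. Delete such links, leaving all plant inputs to the decoder. If no link remains, the plant input is independent of a white disturbance $v$, and (6) fails.

For the remaining links put $b_i=\min\{a_i,\delta_i^2\}$ and $\psi_i=(1-b_i)^2/\kappa_i$, so that $\mathfrak C_i=\frac12\log(1+\psi_i)$. The test loop then contains a correlated jammer as in [11]. We verify the hypothesis of Lemma 2 by a change of measure, as in strong converses for channel coding. Given $\gamma>0$, take

$$\sigma_i=\frac{\psi_i}{2\ell\gamma_i(1+\psi_i)},$$

with $\ell>0$ chosen so that $\sum_i\sigma_i=1$.

Let $\mathbb P$ be the law of $(v,w,r)$ in the test loop over $N$ steps. Let $\mathbb Q$ be the law under which $r$ is instead Gaussian white noise with variances $\sigma_i(1+\psi_i)$, independent of $(v,w)$. Since $r_i=(1-b_i)q_i+\xi_i$,

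$$\log\frac{d\mathbb P}{d\mathbb Q}=N\sum_i\mathfrak C_i+\ell\sum_{k<N}\sum_i\gamma_i(\kappa_iq_i^2-\xi_i^2)+\sum_{k<N}\sum_i\frac{(1-b_i)q_i\xi_i}{\sigma_i(1+\psi_i)}.$$

By (9), (10) and the law of large numbers, this is at most $N(\log M(A)-\ell\varepsilon/2)$ on $\mathcal B_N$, outside an event of $\mathbb P$-probability $o(1)$.

Under $\mathbb Q$ the plant input is independent of $v$. Let $A_u$ be the strictly unstable part of $A$, of order $n_u$. The corresponding component of $x(N-1)$ is $A_u^{N-2}v_u(0)$ plus an independent vector. Its density is therefore $O(M(A)^{-N})$. On $\mathcal B_N$ it lies in a ball of radius $O(\sqrt N)$, so

$$\mathbb Q(\mathcal B_N)=O\big(N^{n_u/2}M(A)^{-N}\big).$$

It follows that $\mathbb P(\mathcal B_N)\le o(1)+O(N^{n_u/2}e^{-\ell\varepsilon N/2})$, uniformly. Lemma 2 proves 1).

*Proof of 2):* Consider first a controllable single-input pair, and put $\theta=e^{-2\mathfrak C(a,\delta)}<M(A)^{-2}$. For any $0<\theta<M(A)^{-2}$ there are $X\succ0$ and $\eta\in(0,1)$ such that

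$$A^TXA-(1-\theta)A^TXB(B^TXB)^{-1}B^TXA\preceq(1-\eta)X.$$

This is the solvability condition for the single-input modified Riccati inequality [20]. Normalize $B^TXB=1$, and put $V(y)=y^TXy$ and $u_0=-B^TXAy$. For every scalar $p$,

$$V(Ay+Bp)\le(1-\eta)V(y)+(p-u_0)^2-\theta u_0^2.\tag{15}$$

Let $b=\min\{a,\theta\}$ and $\alpha=(1-b)/(1-\theta)\ge1$. Use the gain $u=u_0/\alpha$ and take $p=u+sg$. Then

$$(p-u_0)^2-\theta u_0^2=g^2-2(\alpha-1)usg+\big[(\alpha-1)^2-\theta\alpha^2\big]u^2.$$

If $b=\theta$, the cross term vanishes. Otherwise $b=a$, and

$$\mathbf E\{usg\mid\mathcal F_k\}=\tfrac12u\,\big(f_k(u)-f_k(-u)\big)\ge-bu^2.$$

In both cases,

$$\mathbf E\big\{(p-u_0)^2-\theta u_0^2\big\}\le\mathbf Eg^2-\Big[b^2+\frac{\theta(1-b)^2}{1-\theta}\Big]\mathbf Eu^2\le\mathbf Eg^2-\delta^2\mathbf Eu^2,$$

where the last step follows from (13). Summing (15) and using (4) gives

$$\sum_{k<n}\mathbf EV(Ay+Bp)\le(1-\eta)\sum_{k<n}\mathbf EV(y).$$

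Now $x(k+1)=Ay+Bp+v'$, where $v'=v+Bs\nu-Aw$. In the signal norm weighted by $X$,

$$\|x\|_{n+1}\le\sqrt{1-\eta}\,\big(\|x\|_n+\|w\|_n\big)+\|v'\|_n.$$

Hence $\|x\|_n$, $\|u\|_n$ and $\|g\|_n$ are at most a constant times $\|\omega\|_n$. This argument only needs $v(k)$ to be $\mathcal F_{k+1}$-measurable.

For several inputs, apply this gain to each diagonal block, with $u_i=0$ if the block is empty or stable. Proceed from the last block upwards, including the signals of the later blocks in $v$. This proves 2).

Finally, $\prod_iM(A_i)=M(A)$, which gives the statement on total capacity. For $m=1$, the inequality $\mathfrak C(a,\delta)>\log M(A)$ says that the inequality in (14) holds for all $b\in[0,a]$. Its right side is smallest at $b=\min\{a,M(A)^{-2}\}$. ∎

**Remark 4.** If a design uses no key, then $q(k)$ is $\mathcal F_k$-measurable. Every uncertainty allowed for $a_i=\infty$ then satisfies Assumption 2 with $a_i=0$. Conversely, the gain constructed for $a=\infty$ needs no key. So for one input and strictly causal uncertainty, the exact limit is $\delta<1/M(A)$ without a key and $\delta<1/\sqrt{M(A)^2-1}$ with one. The ratio is unbounded as $M(A)\to1$, as happens under fast sampling.

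## IV. Numerical Example

### A. Example 1

Let $m$ links of equal gain $\delta$, with strictly causal uncertainties, drive the plant

$$P(z)=\frac{z-z_0}{z^\tau(z-\lambda)}\begin{bmatrix}1&\cdots&1\end{bmatrix},\qquad |\lambda|,|z_0|>1,\quad\lambda\ne z_0,\quad\tau\ge1.$$

All entries in row $i$ of $G_K$ equal one function $-T_i$. Internal stability requires that $T=\sum_iT_i$ satisfy $T(\lambda)=1$, $T(z_0)=0$ and $T=O(z^{-\tau})$. Factoring out the inner part gives

$$\inf\|T\|_\infty=\beta,\qquad\inf\|T\|_2^2=\beta^2(1-\lambda^{-2}),\qquad\beta=|\lambda|^\tau\Big|\frac{1-z_0\lambda}{\lambda-z_0}\Big|.$$

Without scrambling, all links may carry the same uncertainty. No LTI controller then tolerates $\delta>1/\beta$, however large $m$ is.

With scrambling, $\rho(D\widehat G_K)=\delta^2\sum_i\|T_i\|_2^2$, which is smallest at $T_i=T/m$. By Theorem 2, the exact limit over all causal controllers is

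$$\delta<\frac{\sqrt m}{\beta\sqrt{1-\lambda^{-2}}}.$$

For $\lambda=1.05$, $z_0=2$ and $\tau=2$, the unscrambled bound is $0.78$. The scrambled limit is $2.57$ for $m=1$ and $5.14$ for $m=4$. The diversity gain $\sqrt m$ is recovered even when the uncertainties are identical.

### B. Example 2

For one input, state feedback and $M(A)=1.05$, condition (14) gives the following limits over all transceivers.

| Feedthrough bound $a$ | 0 | 0.25 | 0.5 | 0.75 | $\ge M(A)^{-2}\approx0.91$ |
|---|---|---|---|---|---|
| Supremum of tolerable $\delta$ | 3.12 | 2.36 | 1.64 | 1.08 | 0.95 |

The benefit of the key decreases continuously with the feedthrough and ends at $a=M(A)^{-2}$.

## V. Conclusion

With a shared random sign on each link, the mean-square small-gain condition is exact for strictly causal uncertainties of given gain, with no assumption on their correlation. The resulting stabilizability limit binds all causal controllers when stability is required uniformly over the class. For single-input state feedback, scrambling is optimal among all transceivers at every level of feedthrough. Two cases are not settled here: the exact limit with feedthrough under general output feedback, and the exact transceiver limit for several links with prescribed capacities.

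## Appendix A: Proof of Theorem 1 and Corollaries 1 and 2

Write $G=G_K$. The signal $u(k)$ is $\mathcal F_k$-measurable, and all signals are square integrable by induction on $k$.

*Sufficiency.* We use only strict causality and the inequality

$$\|g_i\|_n\le\delta_i\|u_i\|_n,\tag{16}$$

which follows from (4). Write $u=GSg+u^0$, where $u^0$ is the response of the nominal loop to $S\nu$, $v$ and $w$. Then $\|u^0\|_n\le c_0\|\omega\|_n$ for a constant $c_0$. By (5) and (16),

$$\|(GSg)_i\|_n^2\le\sum_j(\widehat GD)_{ij}\|u_j\|_n^2.$$

Since $\rho(\widehat GD)=\rho(D\widehat G)$, we can choose $\vartheta\in(0,1)$ with $\rho(\widehat GD)<\vartheta^2$. The vector $\gamma^T=\mathbf 1^T(I-\vartheta^{-2}\widehat GD)^{-1}$ is positive and satisfies $\gamma^T\widehat GD\le\vartheta^2\gamma^T$. In the norm $(\sum_i\gamma_i\|u_i\|_n^2)^{1/2}$ we therefore have

$$\|u\|\le\vartheta\|u\|+\|u^0\|.$$

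This bounds $u$, $q$ and $g$ by a constant times $\|\omega\|_n$. The same follows for $x$, which is the output of a stable LTI system driven by $d$, $v$ and $w$.

For the uncertainty (8), apply Lemma 1 to $q=Su$ conditionally on $\mathcal F_0$. This gives

$$\|g_i\|_n^2=\mathbf E\sum_lu_i(l)^2\sum_{k<n}h_i(k,l)^2.\tag{17}$$

Hence $\delta_i\|u_i\|_{n-\bar\chi}\le\|g_i\|_n\le\delta_i\|u_i\|_n$. In particular (16) holds, so (7) is sufficient in Corollary 1.

*Necessity.* Suppose that (6) holds for an uncertainty of the form (8). Take $v=0$ and $w=0$. Let $\nu$ be standard Gaussian white noise, independent of the keys and the coefficients. Then $\|g_j+\nu_j\|_n^2=\|g_j\|_n^2+n$, and $p_i=\liminf_n\|u_i\|_n^2/n$ is finite.

By (5), the lower bound after (17), and Fatou's lemma, $p\ge\widehat G(\mathbf 1+Dp)$. So $\pi=\mathbf 1+Dp$ is positive and satisfies $D\widehat G\pi\le\pi-\mathbf 1<\pi$. This implies (7) and completes the proof of Corollary 1. The echo $g_i(k)=\delta_iq_i(k-1)$ satisfies both (8) and Assumption 2, so Theorem 1 follows as well.

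*Corollary 2.* First let the keys be random. Identity (17) also holds for infinite impulse responses and gives (16). Nonzero initial states only add deterministic, exponentially decaying terms to $\nu$, $u^0$ and the states. The sufficiency argument then shows that the transition matrix $\Psi_N$ of the whole loop satisfies $\sum_N\mathbf E\|\Psi_N\|^2<\infty$. Fix $N$ with $\mathbf E\|\Psi_N\|^2<1$.

The transition matrix over a block of length $N$ depends only on the keys in that block. Along a normal sequence, the average of its squared norm over the first $R$ blocks tends to $\mathbf E\|\Psi_N\|^2$. By the inequality of arithmetic and geometric means, the product of these norms decays exponentially in $R$. ∎

## Appendix B: Proof of Lemma 2

Suppose that a design satisfies (6), and fix $\varepsilon\in(0,1)$. The plant is linear and the uncertainty class is invariant under scaling. Scaling all signals of the design by $\sqrt\varepsilon$ therefore gives a design of the same class with

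$$\|x\|_n^2+\|q\|_n^2\le c\,\big(\varepsilon n+\|\omega\|_n^2\big).\tag{18}$$

We construct an uncertainty and an input that violate (18) when $\varepsilon$ is small.

*Step 1: the uncertainty.* Divide the horizon $n=RN$ into $R$ epochs of length $N$. In epoch $j$, let $\xi$ be Gaussian white noise with covariance $\operatorname{diag}\sigma^j$. The probability vector $\sigma^j$ is chosen in Step 2 from the earlier epochs. Let $v$ and $w$ be Gaussian white noises with covariance $\varepsilon I$. The underlying standard Gaussian variables are independent of each other, of the keys, and of the seed.

Define the balance $\beta_i(k)=\sum_{l<k}(\delta_i^2q_i(l)^2-g_i(l)^2)$, and set

$$\xi_i'(k)=\begin{cases}\xi_i(k)&\text{if }\beta_i(k)\ge(\delta_i^2/\kappa_i)\,\xi_i(k)^2,\\0&\text{otherwise,}\end{cases}\qquad g_i=-b_iq_i+\xi_i',\qquad\nu_i=\xi_i-\xi_i'.$$

From time $n$ on, let $g$ and $\omega$ vanish. For $k<n$ and every value of $q_i(k)$,

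$$\beta_i(k+1)-\beta_i(k)=\kappa_iq_i^2+2b_iq_i\xi_i'-\xi_i'^2\ge-(\delta_i^2/\kappa_i)\,\xi_i'^2.\tag{19}$$

So the balances stay nonnegative, which is (4). Assumptions 1 and 2 hold when $\mathcal F_k$ is generated by the seed, the keys before time $k$, and the Gaussian variables up to time $k$.

Moreover, $g_i+\nu_i=-b_iq_i+\xi_i$. Conditionally on the earlier epochs, the keys and the seed, each epoch is thus a test loop for a design in the class.

Let $n_0$ be the total dimension of $v$ and $w$. Since $|\nu|\le|\xi|$ and $\mathbf E|\xi(k)|^2=1$, (18) gives

$$\|x\|_n^2+\|q\|_n^2\le c_1n,\qquad c_1=c\,(2+n_0).\tag{20}$$

*Step 2: the noise profiles.* Put $L=c_1/\varepsilon$ and $\Lambda=1+L\max_i\kappa_i$. Choose a finite set $\mathcal G$ of positive probability vectors that is $\varepsilon/\Lambda$-dense in the simplex for the $\ell_1$ norm. By hypothesis, we can fix $N$ so that $\Pr\mathcal B_N\le\varepsilon$ for every pair $(\gamma,\sigma(\gamma))$ with $\gamma\in\mathcal G$.

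Define the truncated income of an epoch and the accumulated deficit by

$$U_i^j=\min\Big\{\frac{\kappa_i}N\sum_{k\in\text{epoch }j}q_i(k)^2,\ \Lambda\Big\},\qquad Y^j=\sum_{l<j}(\sigma^l-U^l).$$

Let $Y_+^j$ be the positive part of $Y^j$. Then $|Y_+^j|_1\le R$ and $|\sigma_i^j-U_i^j|\le\Lambda$. Following Blackwell [16], choose $\gamma^j\in\mathcal G$ within $\varepsilon/\Lambda$ of $Y_+^j/|Y_+^j|_1$, or arbitrarily if $Y_+^j=0$. Put $\sigma^j=\sigma(\gamma^j)$.

Call an epoch *good* if the first inequality in (9) holds and the second fails. By (20) and Markov's inequality, the first inequality fails in at most $\varepsilon R$ epochs on average. By the choice of $N$, both hold in at most $\varepsilon R$ epochs on average. So the expected number of bad epochs is at most $2\varepsilon R$.

In a good epoch there is no truncation and $(\gamma^j)^T(\sigma^j-U^j)\le\varepsilon$. Hence

$$(Y_+^j)^T(\sigma^j-U^j)\le2\varepsilon R.$$

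In a bad epoch the left side is at most $R$. In every epoch,

$$|Y_+^{j+1}|^2\le|Y_+^j+\sigma^j-U^j|^2\le|Y_+^j|^2+2(Y_+^j)^T(\sigma^j-U^j)+m\Lambda^2.$$

Summing these bounds along each sample path gives

$$\mathbf E\max_{j\le R}|Y_+^j|^2\le8\varepsilon R^2+m\Lambda^2R.\tag{21}$$

*Step 3: the link noise is small.* Write $\sigma(k)$ for the profile in use at time $k$, and put

$$Z_i(t)=\sum_{k<t}\big(\xi_i(k)^2-\sigma_i(k)-2b_iq_i(k)\xi_i'(k)\big).$$

Given the signals before time $k$ and $q(k)$, the variable $\xi_i(k)$ is centered Gaussian with variance $\sigma_i(k)$, and $\xi_i'(k)$ is an odd function of it. So $Z_i$ is a martingale. By (20) and Doob's inequality, $\mathbf E\max_{t\le n}|Z_i(t)|=O(\sqrt n)$. The fourth moments give $\mathbf E\max_{k<n}\xi_i(k)^2\le\sqrt{3n}$.

Let $t<n$ be the last time with $\nu_i(t)\ne0$, if there is one. Then $\beta_i(t)<(\delta_i^2/\kappa_i)\xi_i(t)^2$. Sum the equality in (19) over $k<t$, and use $\xi_i'^2=\xi_i^2-\nu_i^2$. This gives

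$$\sum_{k<n}\nu_i(k)^2\le\Big(1+\frac{\delta_i^2}{\kappa_i}\Big)\xi_i(t)^2+Z_i(t)+\sum_{k<t}\big(\sigma_i(k)-\kappa_iq_i(k)^2\big).$$

The last sum is at most $N(1+\max_j|Y_+^j|)$. By (21), for all sufficiently large $R$,

$$\|\nu\|_n^2\le4m\sqrt\varepsilon\,n.\tag{22}$$

*Step 4: the contradiction.* From (18) and (22),

$$\|q\|_n^2\le c\,\big((1+n_0)\varepsilon+4m\sqrt\varepsilon\big)\,n.$$

On the other hand, $\xi_i=\nu_i+g_i+b_iq_i$. Together with (4), this gives

$$\sqrt n=\|\xi\|_n\le\|\nu\|_n+2\max_i\delta_i\,\|q\|_n\le c_2\,\varepsilon^{1/4}\sqrt n,$$

where $c_2$ does not depend on $\varepsilon$. This is impossible for small $\varepsilon$. ∎
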